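# When is Off-Policy Reinforcement Learning Tractable without Bellman Completeness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanette (2023) showed that off-policy reinforcement learning is sample efficient under realizability and coverage whenever an incompleteness factor $\beta$ is below one, and asked whether this comes at a computational price. We show that it does, and we locate where. Let $C$ be the concentrability coefficient and $H$ the effective horizon.

For control with linear features there is a sharp threshold at $\beta^2C=1$. Above it, polynomially many samples suffice, but no polynomial-time learner exists unless NP = RP. Below it, learning reduces to computing one Brouwer fixed point, a problem in PPAD.

For evaluation with finite classes that admit exact polynomial-time regression, the boundary between polynomial time and NP-hardness is $\beta\asymp 1/(H\sqrt C)$, which is the range covered by fitted Q. It follows that the classical error floor, $H\sqrt C$ times the inherent Bellman error, is optimal up to a universal constant among efficient algorithms, even where it is statistically avoidable.

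## 1 Introduction

Off-policy reinforcement learning (RL) uses a fixed dataset to evaluate a policy or to find a good one. The standard method, fitted Q, repeatedly regresses a Bellman backup onto a function class $\mathcal F$. Its classical analysis assumes Bellman completeness, meaning that every backup lies in $\mathcal F$. Otherwise the guarantee has an error floor proportional to the inherent Bellman error (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Some such condition is needed, because realizability and coverage alone do not allow sample-efficient learning (Foster et al., 2022).

**Completeness has two roles.** It makes the value function identifiable from data, and it makes the iteration that finds this function converge. Zanette (2023) showed that a much weaker condition can play the first role. If $\mathcal F$ misses at most a fraction $\beta<1$ of each Bellman error, then the minimax estimator of Antos et al. (2008) has no error floor. However, that estimator solves a non-convex program. The paper ends by asking whether there is a statistical-computational trade-off.

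**Contribution.** We answer this question by determining how much completeness computation requires. Every problem in the table below has polynomial sample complexity for each fixed $\beta<1$. The symbol $K$ denotes a universal constant.

| Problem | Polynomial time | Reduces to PPAD | Intractable unless NP = RP |
|---|---|---|---|
| Control, linear class | $\beta\sqrt C\le \frac1{4H}$ | $\beta\sqrt C<1$ | $\beta\sqrt C>1$ |
| Evaluation, finite class with efficient regression | $\beta\sqrt C\le \frac1{4H}$ | | $\beta\sqrt C\ge \frac KH$ |

The threshold in the first row is exact. It connects two classical well-behaved cases: Bellman completeness ($\beta=0$) and the absence of distribution shift ($C=1$). It also shows that any fixed $\beta>0$ makes linear control intractable at some constant level of concentrability.

The second row is the setting of Zanette's main theorem. There, efficient algorithms can improve on fitted Q by at most a constant factor, both in the incompleteness they tolerate and in their error floor.

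Related work is reviewed in Section 4.4, and the proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and Set-up

We consider Markov decision processes (MDPs) with rewards in $[-1,1]$, discount factor $\gamma$, and horizon $H=1/(1-\gamma)$. The state space is finite but may be exponentially large, and each state has its own set of actions. The Bellman operator for *control* is
$$(Tf)(s,a)=r(s,a)+\gamma\,\mathbb E_{s^+}\max_{a^+}f(s^+,a^+).$$
For the *evaluation* of a policy $\pi$, the maximum is replaced by $f(s^+,\pi)$. In both cases $f^\star$ is the fixed point of $T$.

The learner receives $n$ independent tuples $(s,a,r,s^+)$ with $(s,a)\sim\mu$. We write $\|h\|_\nu^2=\mathbb E_\nu h^2$. The value of a policy is $J(\pi)=\mathbb E_\mu Q^\pi$, so trajectories start from the data distribution itself. A policy is $\varepsilon$-optimal if its value is within $\varepsilon$ of the largest one.

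**Assumption 1 (Realizability).** $f^\star\in\mathcal F$ and $\|f^\star\|_\infty\le1$.

Let $\mathcal V$ be the set of laws of $(s_t,a_t)$, for $t\ge0$, when $(s_0,a_0)\sim\mu$. In control, the later actions come from any non-stationary policy. In evaluation, they come from $\pi$.

**Assumption 2 (Concentrability).** $\nu\le C\mu$ for every $\nu\in\mathcal V$.

This classical condition implies that the coefficient used by Zanette is at most $C$. Our lower bounds therefore apply to that coefficient as well.

**Definition 1 (Zanette, 2023).** A problem is *$\beta$-incomplete* if
$$\inf_{g\in\mathcal F}\|g-Tf\|_\mu\le\beta\,\|f-Tf\|_\mu\qquad\text{for all }f\in\mathcal F .$$
Its *inherent Bellman error* is $\mathcal I_{\mathcal F}=\sup_{f\in\mathcal F}\inf_{g\in\mathcal F}\|g-Tf\|_\mu$.

### 2.2 Function Classes and Efficient Learners

Learners may be randomized and must succeed with probability at least $2/3$. Reading a sample takes at least one unit of time. Numerical inputs are rationals of polynomial length.

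**Linear classes.** Here $\mathcal F=\{f_\theta=\phi^\top\theta:\theta\in\mathbb R^d\}$, where $\|\phi\|_2\le1$ and $\Sigma=\mathbb E_\mu\phi\phi^\top\succeq\sigma^2I$. The learner is given $\gamma,\sigma,\varepsilon$ and a circuit that lists the actions and features of a state. It must return a circuit for a deterministic $\varepsilon$-optimal policy. It is *efficient* if its running time is polynomial in the input length, $d$, $H$, $1/\sigma$ and $1/\varepsilon$.

**Finite classes.** Here all functions are bounded by one. A family of finite classes, each described by a string, has *efficient regression* if there are polynomial-time algorithms to evaluate a member and to minimize $\sum_i w_i(f(s_i,a_i)-z_i)^2$ exactly over the class, for arbitrary points, targets and nonnegative weights. For such a family, any hardness must come from RL and not from supervised learning.

## 3 Incompleteness against Coverage

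We first explain why the product $\beta^2C$ is the relevant quantity. For a function $f$, write
$$\Delta=f-f^\star,\qquad b=f-Tf,$$
and define the seminorm $\|h\|_*=\sup_{\nu\in\mathcal V}\|h\|_\nu$. The following facts are standard.

**Lemma 1 (Contraction).** We have $\|h\|_\mu\le\|h\|_*\le\sqrt C\|h\|_\mu$ and $\|Tf-Tg\|_*\le\gamma\|f-g\|_*$. Consequently, for all $\lambda,t\ge0$,
$$(\lambda+t/H)\,\|\Delta\|_*\le\sqrt C\,\|\lambda\Delta+tb\|_\mu. \tag{1}$$
In evaluation, $|\mathbb E_\mu f-J(\pi)|\le\|\Delta\|_*$. In control, the greedy policy of $f$ is $2H\|\Delta\|_*$-optimal.

Now let $\mathcal F$ be linear, and let $\Pi$ be the orthogonal projection onto it in $L^2(\mu)$. A step of fitted Q moves $f$ by $-p$, where $p=\Pi b$.

Two angles constrain this step. By Definition 1, the angle between $-p$ and $-b$ is at most $\arcsin\beta$. By (1), the angle between $-b$ and $\Delta$ is at least $\arcsin(1/\sqrt C)$. When the first angle is the smaller one, fitted Q can never move directly away from $f^\star$.

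**Proposition 1 (No Outward Steps).** Let $\mathcal F$ be linear, let $\beta^2C<1$, and put $c=\frac{1-\beta\sqrt C}{1+\sqrt C}$. For every $f\in\mathcal F$ and $\lambda\ge0$,
$$\|p\|_\mu\le\tfrac1c\,\|p+\lambda\Delta\|_\mu,\qquad \lambda\|\Delta\|_\mu\le\tfrac2c\,\|p+\lambda\Delta\|_\mu .$$

A two-state example suggests that this protection ends exactly at $\beta^2C=1$. Let a heavy state of mass $1-1/C$ lead to a light state of mass $1/C$, and give both the same feature. The concentrability is $C$. Any Bellman error supported on the heavy state loses a fraction $1/\sqrt C$ under projection, however that error depends on the parameters. Our lower bound uses this freedom to write a satisfiability problem into the errors of the heavy states.

## 4 Computational Thresholds on Bellman-Incomplete MDPs

### 4.1 Control with linear classes

**Theorem 1 (Sharp Threshold for Linear Control).** Fix $C\ge1$ and $\beta\in[0,1)$. Consider $\beta$-incomplete control problems with a linear class, under Assumptions 1 and 2.

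**(a)** An $\varepsilon$-optimal policy can be learned from $\mathrm{poly}(d,H,1/\sigma,1/\varepsilon)$ samples.

**(b)** If $\beta^2C<1$, there is an efficient learner that makes one call to a PPAD oracle.

**(c)** If $\beta^2C>1$, there is no efficient learner unless NP = RP. This holds even with at most two actions per state, deterministic rewards, $H\le\mathrm{poly}(d)$, $\sigma^2=\Omega(1/d)$, and a constant accuracy $\varepsilon=\varepsilon(\beta,C)$.

The learner in (b) rescales the fitted Q update whenever it leaves a large cube. The resulting map has a fixed point by Brouwer's theorem, and Proposition 1 implies that all its approximate fixed points are accurate.

Hence (c) cannot be extended to any pair with $\beta^2C<1$ without proving that a polynomial-time algorithm for PPAD implies NP = RP. For comparison, no problem in PPAD is NP-hard under deterministic reductions unless NP = coNP (Megiddo & Papadimitriou, 1991).

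Under the randomized exponential time hypothesis, the proof of (c) excludes time $2^{o(d)}$. The exhaustive search behind (a) takes time $2^{\tilde O(d)}$ on the same instances.

The maximum over actions is essential in (c). For linear evaluation, the estimator in (a) can be computed by convex quadratic programming for every $\beta<1$.

### 4.2 Evaluation with finite classes

For general classes, the baseline is the usual error propagation argument for fitted Q.

**Proposition 2 (Fitted Q).** Suppose that $f_k\in\mathcal F$, that $\|f_0\|_\infty\le1$, and that
$$\|f_{k+1}-Tf_k\|_\mu\le\inf_{g\in\mathcal F}\|g-Tf_k\|_\mu+\xi\quad\text{for all }k .$$
Then
$$\|f_k-f^\star\|_*\le2\gamma^k+H\sqrt C\,(\mathcal I_{\mathcal F}+\xi). \tag{2}$$
If $\beta\sqrt C\le1/(4H)$, then also $\|f_k-f^\star\|_*\le2e^{-k/(2H)}+2H\sqrt C\,\xi$.

For a finite class, least squares satisfies the hypothesis with $\xi=O(\sqrt{\ln(|\mathcal F|/\delta)/n})$, with probability $1-\delta$.

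The second bound gives the polynomial-time entries in the table of Section 1. The next theorem shows that its condition on $\beta$ is tight for all efficient algorithms.

**Theorem 2 (Optimality of Fitted Q).** There are a universal constant $K$ and a family of finite classes with efficient regression for which the following holds.

Let $H(v)\ge9$ and $C(v)\ge3$ be polynomially bounded, polynomial-time computable integer sequences with $H\ln C/\ln v\to\infty$. Consider the evaluation problems over this family that have horizon $H(v)$, satisfy Assumptions 1 and 2 with $C(v)$, have a class description of length $\mathrm{poly}(v)$, and obey
$$\ln|\mathcal F|\le Kv,\qquad \beta\le\frac K{H\sqrt C},\qquad \mathcal I_{\mathcal F}\le\frac4{H\sqrt C}.$$
Unless NP = RP, no learner running in time $\mathrm{poly}(v)$ estimates $J(\pi)$ within $1/600$ on all of them.

The growth condition is mild. It allows $C=3$ with $H\approx\ln^2v$. It also allows $C=v$ with a horizon that tends to infinity slowly.

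### 4.3 Comparison with existing guarantees

Up to constants, Zanette (2023) bounds the error of the minimax estimator by
$$\frac H{1-\beta}\sqrt{\frac{C\ln(|\mathcal F|/\delta)}n}. \tag{3}$$
That proof is unchanged by our signed rewards and random initial state. Unlike (2), the bound (3) has no floor. On the problems of Theorem 2, $\beta$ tends to zero, so $O(H^2Cv)$ samples suffice. Efficient algorithms cannot obtain this improvement.

**Corollary 1 (The Error Floor is Computational).** Unless NP = RP, no polynomial-time learner for the family in Theorem 2 guarantees an error of at most
$$\tfrac1{4800}\,H\sqrt C\,\mathcal I_{\mathcal F}+\tfrac1{1200}.$$
This remains true on realizable problems with $\beta\le K/(H\sqrt C)$.

Indeed, on the problems of Theorem 2 the displayed quantity is at most $1/600$.

### 4.4 Further comparison with existing literature

**Statistical lower bounds.** Foster et al. (2022) hide values by mixing states that look alike but behave differently, and their lower bound for admissible data nests this device over many levels. Jia et al. (2024) explain the effect through state aggregation. Appendix B builds on their idea. Their instances require a prohibitive number of samples, whereas ours must remain statistically easy. We therefore need a version whose hidden Bellman errors are of order $1/H$ pointwise and which loses nothing in concentrability.

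**Computational lower bounds.** Kane et al. (2022) proved a computational-statistical gap for interactive RL with linear optimal values. We follow them in reducing from Unique-3-SAT and in confining what the reduction cannot simulate to a rare event. Golowich et al. (2024) separate exploration from regression under a cryptographic assumption. In both works the learner must explore, while ours is given data that cover every policy. The encoding of Boolean variables by absolute values is classical (Mangasarian, 2007). We know of no earlier hardness result under $\beta$-incompleteness.

**Projected Bellman equations.** De Farias & Van Roy (2000) and Lim & Lee (2025) study the existence of solutions, and Perdomo et al. (2022) characterize linear estimators for evaluation. The rescaling in Theorem 1(b) is the device behind Schaefer's fixed point theorem (Schaefer, 1955). Our contribution there is the exact condition under which it applies.

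**Additional literature.** Completeness can be avoided under stronger coverage (Xie & Jiang, 2021) or with estimated occupancy ratios (van der Laan & Kallus, 2025). Golowich & Moitra (2024) determine the statistical cost of inherent Bellman error under single-policy coverage. Corollary 1 concerns a cost that remains after the statistical one has disappeared.

## 5 Conclusion

The condition $\beta<1$ is enough to learn from few samples. Computation additionally requires the incompleteness to be small relative to the distribution shift. NP-hardness sets in at $\beta\sqrt C=1$ for linear control, and at $\beta\sqrt C\asymp1/H$ for evaluation with general classes.

Three questions remain open. Theorem 1(b) is a reduction to PPAD, and we do not know whether the whole region $\beta^2C<1$ admits polynomial time. We do not treat the critical case $\beta^2C=1$. Finally, our lower bounds use independent transitions, as in Zanette (2023), and whole trajectories could move the thresholds.

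# Appendix

- Appendix A proves the positive results.
- Appendix B builds a component shared by the two lower bounds.
- Appendix C proves Theorem 1(c).
- Appendix D proves Theorem 2.

## A Analysis of the Upper Bounds

### A.1 Proof of Lemma 1

The norm comparison follows from $\mu\in\mathcal V$ and Assumption 2.

Fix $\nu\in\mathcal V$. Take one more transition and choose the action that maximizes $|f-g|$, or follow $\pi$ in evaluation. The resulting law $\nu'$ belongs to $\mathcal V$. Jensen's inequality gives $\|Tf-Tg\|_\nu\le\gamma\|f-g\|_{\nu'}$, which proves the contraction.

Next,
$$\lambda\Delta+tb=(\lambda+t)\Delta-t(Tf-Tf^\star)$$
has $*$-seminorm at least $(\lambda+t-t\gamma)\|\Delta\|_*$. This gives (1).

The claim for evaluation is immediate. For control, let $\pi$ be greedy for $f$ and let $\pi^\star$ be optimal. The performance difference identity reads
$$J(\pi^\star)-J(\pi)=\sum_{t\ge1}\gamma^t\,\mathbb E_\pi\big[f^\star(s_t,\pi^\star)-f^\star(s_t,\pi)\big].$$
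By greediness, each bracket is at most $|\Delta(s_t,\pi^\star)|+|\Delta(s_t,\pi)|$. Both state-action pairs have laws in $\mathcal V$. ∎

### A.2 Proof of Proposition 1

All norms here are in $L^2(\mu)$. The function $b-p=\Pi Tf-Tf$ is orthogonal to $p$ and has norm at most $\beta\|b\|$. With $t=1-\beta^2$, Pythagoras' theorem gives
$$t\|b\|^2\le\|p\|^2,\qquad t\|b-p\|^2\le\beta^2\|p\|^2. \tag{4}$$
Therefore
$$\|p-tb\|^2=\beta^4\|p\|^2+t^2\|b-p\|^2\le\beta^2\|p\|^2 .$$
Let $u=p+\lambda\Delta$. By (1),
$$\|p\|-\|u\|\le\lambda\|\Delta\|\le\sqrt C\,\|u-(p-tb)\|\le\sqrt C\,\|u\|+\beta\sqrt C\,\|p\|.$$
Rearranging gives $\|p\|\le\|u\|/c$. Since $c\le1$, we also have $\lambda\|\Delta\|\le\|u\|+\|p\|\le2\|u\|/c$. ∎

### A.3 Proof of Theorem 1(a) and (b)

**Setting up the proof.** By Lemma 1 and (4), the greedy policy of any $f\in\mathcal F$ has suboptimality at most
$$2H^2\sqrt{C/(1-\beta^2)}\;\|p\|_\mu . \tag{5}$$
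Note that (4) requires only $\beta<1$. It therefore suffices to make $\|p\|_\mu$ inverse-polynomially small.

Define
$$U(\theta)=\Sigma^{-1}\,\mathbb E\big[\phi(s,a)\big(r+\gamma\max_{a^+}f_\theta(s^+,a^+)\big)\big],$$
so that $f_{U(\theta)}=\Pi Tf_\theta$. This map is $\sigma^{-2}$-Lipschitz. It fixes the true parameter $\theta^\star$, and $\|\theta^\star\|_2\le1/\sigma$. Let $\hat U$ be its empirical version, using a pseudo-inverse if needed.

For any $R$ and $\xi$, a sample of size $\mathrm{poly}(d,R,1/\sigma,1/\xi)$ ensures, with probability $0.9$, that
$$\sup_{\|\theta\|_\infty\le R}\|\hat U(\theta)-U(\theta)\|_2\le\xi. \tag{6}$$
To see this, note that the vector inside the expectation is $1$-Lipschitz in $\theta$ and has norm at most $1+R\sqrt d$. Hoeffding's inequality on a net estimates its mean uniformly within any $\xi'\le\sigma^2/2$, using polynomially many samples. It likewise estimates $\Sigma$ within $\xi'$ in operator norm. The error in (6) is then at most $\xi'/\sigma^2+2\xi'(1+R\sqrt d)/\sigma^4$. From now on we assume (6).

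**Part (a).** Take $R=1/\sigma$, and minimize $\|\hat U(\theta)-\theta\|_2$ over a $\sigma^2\xi$-net of the cube $[-R,R]^d$. The net point closest to $\theta^\star$ has objective at most $3\xi$. Hence the minimizer has $\|p\|_\mu\le4\xi$, and (5) concludes.

**Part (b).** Take an integer $R\ge5/(c\sigma)$ with $R=O(1/(c\sigma))$, and define
$$\Psi(\theta)=\frac{\hat U(\theta)}{\max\{1,\|\hat U(\theta)\|_\infty/R\}} .$$
For every dataset, $\Psi$ maps the cube into itself, is computable in polynomial time, and has a Lipschitz constant of polynomial bit length. For such maps, finding a point that moves by at most a given rational tolerance is in PPAD (Etessami & Yannakakis, 2010).

The learner asks the oracle for $\theta$ in the cube with $\|\Psi(\theta)-\theta\|_2\le\sigma^2\xi$. It returns the greedy policy of $f=f_{\tilde\theta}$, where $\tilde\theta=\Psi(\theta)$.

By construction, $\hat U(\theta)=(1+\lambda)\tilde\theta$ for some $\lambda\ge0$. By (6) and the Lipschitz bound, $\|U(\tilde\theta)-\hat U(\theta)\|_2\le2\xi$. Since $f_{U(\tilde\theta)}=f-p$, we obtain $\|p+\lambda f\|_\mu\le2\xi$. Thus
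$$\|p+\lambda\Delta\|_\mu\le2\xi+\lambda .$$

If $\lambda>0$, then $\|\tilde\theta\|_\infty=R$, and so $\|\Delta\|_\mu\ge\sigma R-1\ge4/c$. The second inequality of Proposition 1 then gives $4\lambda\le2(2\xi+\lambda)$. Hence $\lambda\le2\xi$ in all cases. The first inequality now gives $\|p\|_\mu\le4\xi/c$, and (5) concludes. ∎

### A.4 Proof of Proposition 2

Write $x_k=\|f_k-f^\star\|_*$. By Lemma 1,
$$x_{k+1}\le\gamma x_k+\sqrt C\Big(\inf_{g\in\mathcal F}\|g-Tf_k\|_\mu+\xi\Big).$$
The infimum is at most $\mathcal I_{\mathcal F}$. It is also at most $\beta\|f_k-Tf_k\|_*\le2\beta x_k$. Unrolling the recursion from $x_0\le2$ gives both bounds.

For a finite class, put $\xi_0=\sqrt{\ln(|\mathcal F|/\delta)/n}$. Given $f$, let $\hat z$ and $z$ be the distances from $Tf$ to the empirical and population least-squares fits. The difference between the squared losses of two candidates is bounded, and its variance is at most a constant times their squared distance. Bernstein's inequality, with a union bound over $f$ and the candidate, gives
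$$\hat z^2-z^2\lesssim\xi_0(\hat z+z)+\xi_0^2$$
for all $f$ simultaneously. Treating the cases $\hat z+z\ge\xi_0$ and $\hat z+z<\xi_0$ separately yields $\hat z-z\lesssim\xi_0$. ∎

For a linear class with $\beta\sqrt C\le1/(4H)$, the hypothesis of the proposition follows from (6) with $R=4/\sigma$ and $2H\sqrt C\xi\le1$. Indeed, $x_k\le3$ by induction, so the iterates stay in the cube.

## B Hiding Values from the Data

Let $\Gamma$ be a 3-CNF formula with $v$ variables, $m\le8v^3$ clauses, and a unique satisfying assignment $w\in\{\pm1\}^v$. If $w$ can be found in randomized polynomial time for all such formulas, then NP = RP (Valiant & Vazirani, 1986).

It suffices to recover $w_1$ with probability $0.6$ for large $v$. One can then permute the variables, take majority votes, and check the resulting assignment.

Both reductions need states whose values depend on $w$, but whose data can be generated without knowing $w$. We construct them here.

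### B.1 Construction

Fix rationals $C>1$ and $\eta\in(0,1]$ such that
$$\zeta:=\frac\eta{C-1}\le\frac12,\qquad q:=1-\gamma\le\frac\eta2 .$$
Let $L=1+\lfloor\eta H/9\rfloor$, and define
$$\psi_1=\frac16,\qquad\psi_{\ell+1}=\psi_\ell\,\frac{1+(1-\gamma^2)/\eta}{\gamma(1-q/\eta)},\qquad\alpha_\ell=\frac{1+\gamma}\gamma\psi_\ell,\qquad e_\ell=(1-\gamma^2)\psi_\ell .$$
Each ratio $\psi_{\ell+1}/\psi_\ell$ lies in $[1,\exp(6q/\eta)]$. For $\ell\le L$ we therefore have $\psi_\ell\le\exp(2/3)/6\le1/3$. It follows that $\alpha_\ell\le1$ and $e_\ell=\gamma q\alpha_\ell\le2q/3$.

Take a polynomial-size set of *labels* $j$ and a permutation $\tau$ of it. Each label has a weight $\iota_j>0$ and a *secret* $y_j^\star\in[-1,1]$. Both are invariant under $\tau$.

There are two *exit* states with rewards $+1$ and $-1$. Both lead to an absorbing *sink*. All other rewards are zero.

The other states in this component have one action and come in blocks of $N=2^v$ states. The weight of a block is spread evenly over its states, and a transition to a block selects one of them uniformly.

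| Block | Weight | Exit probability | Mean sign of the exit | Otherwise moves to |
|---|---|---|---|---|
| Honest, $\mathrm{Hon}(j,\ell)$, $1\le\ell\le L$ | $\iota_j\zeta^{\ell-1}/(C-1)$ | $q$ | $\alpha_\ell y_j^\star$ | $\mathrm{Hon}(\tau j,\ell)$ |
| Decoy, $\mathrm{Dec}(j,\ell)$, $1\le\ell<L$ | $\iota_j\zeta^\ell$ | $q/\eta$ | $-\alpha_\ell y_j^\star$ | $\mathrm{Hon}(\tau j,\ell+1)$ |

Index honest states by $1\le i\le N$ and decoys by $N<i\le2N$. A state is shown to the learner as $(j,\ell,\chi(i))$, where $\chi$ is a permutation of $[2N]$. We call $\chi(i)$ its *name*. Each $\chi$ defines one MDP.

Each reduction adds a *front end* of polynomially many states, whose weights and transitions do not depend on $w$. They lead only to other front-end states or to honest blocks of level one.

Let $Z_0$ be the total weight of the front end and the blocks. Give each exit weight $Z_0$, and give the sink weight $3Z_0/(C-1)$. The distribution $\mu$ is obtained by dividing all weights by their sum $Z=3Z_0C/(C-1)$.

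### B.2 Properties

**Lemma 2 (Masking).**

**(i)** Suppose $f$ equals $\psi_\ell u_j$ on the blocks with index $(j,\ell)$ and equals $\pm u_0$ on the exits. Then
$$Tf=\begin{cases}\psi_\ell u_{\tau j}-e_\ell\,(u_{\tau j}-u_0y_j^\star)&\text{on }\mathrm{Hon}(j,\ell),\\[2pt] \psi_\ell u_{\tau j}+(e_\ell/\eta)\,(u_{\tau j}-u_0y_j^\star)&\text{on }\mathrm{Dec}(j,\ell).\end{cases}$$

**(ii)** Suppose that, under every policy and at every time, $\mathrm{Hon}(j,1)$ holds at most $\iota_j$ of the weight that started in the front end. Then every $\nu\in\mathcal V$ satisfies $\nu\le C\mu$ outside the front end.

**(iii)** Let $\chi$ be uniformly random. A dataset of size $n$ can be simulated without the secrets, in time polynomial in $n$, $v$ and $H$, up to total variation distance $n\zeta^{L-1}+O(n^2/N)$.

*Proof.* (i) On an honest block, the backup is $\gamma^2\psi_\ell u_{\tau j}+e_\ell u_0y_j^\star$. On a decoy block, it is $\gamma(1-q/\eta)\psi_{\ell+1}u_{\tau j}-(e_\ell/\eta)u_0y_j^\star$. The claim follows from
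$$\gamma^2\psi_\ell=\psi_\ell-e_\ell,\qquad\gamma(1-q/\eta)\psi_{\ell+1}=\psi_\ell+e_\ell/\eta .$$

(ii) Every $\nu\in\mathcal V$ is uniform within each block. Decoys are visited only at time zero.

The weight in $\mathrm{Hon}(j,\ell)$ has two sources. At most $\iota_j\zeta^{\ell-1}/(C-1)$ started in an honest block of level $\ell$. At most $\iota_j\zeta^{\ell-1}$ started in a decoy block of level $\ell-1$, or in the front end if $\ell=1$. The sum is $C$ times the weight of the block.

Each exit holds weight at most $Z_0$ at any time, and the sink has probability $1/C$ under $\mu$.

(iii) First erase the names. For $\ell<L$, the decoy block has $\eta$ times the weight of the honest block. The two blocks thus send equal weight to the exits, with opposite biases. Given $(j,\ell)$, the successor is

- $(\tau j,\ell)$ with probability $(1-q)/(1+\eta)$;
- $(\tau j,\ell+1)$ with probability $(\eta-q)/(1+\eta)$;
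- each exit with probability $q/(1+\eta)$.

None of these probabilities involves the secrets. Only tuples that start at level $L$ do, and each tuple starts there with probability at most $\zeta^{L-1}$. For those tuples the simulator uses unbiased exits.

Now restore the names. The dataset contains at most $2n$ hidden indices, and any two agree with probability at most $1/N$. Condition on the unnamed data and on any distinct values of these indices. Their images under $\chi$ are then uniformly random distinct names, which the simulator can draw directly. Sampling the rational probabilities with fair bits adds a negligible error. ∎

## C Proof of Theorem 1(c)

Since $\beta<1$, we have $C>1$. By decreasing $C$ slightly, we may assume that it is rational. The constants in $O(\cdot)$ below depend only on $C$.

Let $\eta\le\min\{1/3,(C-1)/2\}$ be a positive rational constant, to be chosen later. Put $H=\lceil mv/\eta^3\rceil$. Then $q\le\eta/2$ and $L-1\ge v$.

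### C.1 Encoding the formula

The parameter is $\theta=(\theta_0,\dots,\theta_{v+1})$, so $d=v+2$. Let $\theta^\star=(1,w,0)$.

Represent the literals of variable $k$ by $\pm\theta_k$. For each clause, let $\mathrm{cl}(\theta)$ be $-\theta_0$ minus the sum of its three literals. At a Boolean point with $\theta_0=1$, this form equals $2$ if the clause is violated and is nonpositive otherwise.

A *gate* is a pair $\mathsf g=(\mathsf g^+,\mathsf g^-)$ of linear forms. We use the following sets of gates.

- For $1\le k\le v$, the set $\mathcal G_k$ contains the single gate $(\theta_k-\theta_0,\,-\theta_k-\theta_0)$.
- The set $\mathcal G_{v+1}$ contains $(\theta_{v+1},-\theta_{v+1})$, together with one gate $(\mathrm{cl},0)$ for each clause.

Let $G_k(\theta)$ be the average of $\max\{\mathsf g^+(\theta),\mathsf g^-(\theta)\}$ over $\mathcal G_k$. Then $G_k(\theta^\star)=0$ for all $k$.

**Lemma 3 (Error Bound).** Let $E=\max\{|\theta_0-1|,\max_k|G_k(\theta)|\}$. Then $\|\theta-\theta^\star\|_\infty\le(m+10)E$.

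*Proof.* For $1\le k\le v$ we have $\big||\theta_k|-1\big|\le2E$. The quantity $G_{v+1}$ averages $m+1$ nonnegative terms, so $|\theta_{v+1}|$ and every $\mathrm{cl}(\theta)$ are at most $(m+1)E$.

If the signs of $\theta_1,\dots,\theta_v$ equal $w$, the claim follows. Otherwise these signs violate some clause, for which $\mathrm{cl}(\theta)\ge2-7E$. Then $2\le(m+8)E$, and so $|\theta_k-w_k|\le2+2E\le(m+10)E$. ∎

### C.2 The MDP

Let $\omega_1=1/2$ and $\omega_k=1/(2v)$ for $2\le k\le v+1$. These weights sum to one. For $\mathsf g\in\mathcal G_k$, let $\omega_{\mathsf g}=\omega_k/|\mathcal G_k|$.

We apply Appendix B with $\tau$ equal to the identity. Each label $j$ carries a linear form $\Lambda_j$.

- Label $k\in\{1,\dots,v+1\}$ has $\Lambda_k=\theta_k/5$ and $\iota_k=\omega_k$.
- Label $(\mathsf g,\pm)$, for $\mathsf g\in\mathcal G_k$, has $\Lambda_{\mathsf g,\pm}=(\theta_k+\mathsf g^\pm)/5$ and $\iota_{\mathsf g,\pm}=2\eta\omega_{\mathsf g}$.

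Every $\Lambda_j$ has $\ell_1$ norm at most one. The secrets $y_j^\star=\Lambda_j(\theta^\star)$ therefore lie in $[-1,1]$.

Set $f_\theta=\psi_\ell\Lambda_j(\theta)$ on the blocks, $f_\theta=\pm\theta_0$ on the exits, and $f_\theta=0$ on the sink. The front end has two kinds of states.

- The *choice state* of a gate $\mathsf g$ has two actions, $+$ and $-$, each of weight $\eta\omega_{\mathsf g}$. Action $\pm$ leads to $\mathrm{Hon}((\mathsf g,\pm),1)$, and there $f_\theta=\gamma\psi_1\Lambda_{\mathsf g,\pm}(\theta)$ at the state-action pair.
- The *test state* $k\in\{1,\dots,v+1\}$ has one action and weight $\omega_k$. With probability $1-\eta$ it moves to $\mathrm{Hon}(k,1)$. Otherwise it moves to the choice state of a uniform gate in $\mathcal G_k$. At the test state, $f_\theta=\kappa\theta_k$ with $\kappa=\gamma(1-\eta+\eta\gamma)/30\ge\gamma^2/30$.

The features have norm at most one and can be computed from $\Gamma$ alone.

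**Concentrability.** Test states are visited only at time zero. After time zero, a choice state holds weight at most $\eta\omega_{\mathsf g}$, which is the weight of each of its actions. The total weight that enters $\mathrm{Hon}(j,1)$ from the front end is at most $\iota_j$. Lemma 2(ii) now gives Assumption 2.

**Realizability.** Put $\kappa'=\eta\gamma^2/30$. The backup at test state $k$ is
$$\gamma\Big[(1-\eta)\frac{\theta_k}{30}+\eta\gamma\,\frac{\theta_k+G_k(\theta)}{30}\Big]=\kappa\theta_k+\kappa'G_k(\theta).$$
Thus $b=f_\theta-Tf_\theta$ equals $-\kappa'G_k(\theta)$ at test state $k$. It equals $\pm(\theta_0-1)$ at the exits, and it vanishes at the choice states and the sink. On the blocks, Lemma 2(i) gives
$$|b|\le\frac{e_\ell}\eta\,\big|\Lambda_j(\theta)-\theta_0y_j^\star\big|\le\frac{4q}{3\eta}\,\|\theta-\theta^\star\|_\infty . \tag{7}$$
All these terms vanish at $\theta^\star$. Hence $f^\star=f_{\theta^\star}$, and Assumption 1 holds.

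### C.3 Bounding the incompleteness factor

Call the test states and the exits *heavy*. Call the choice states and the blocks *light*. In this subsection norms use the unnormalized weights, which does not affect ratios.

Fix any $\theta\in\mathbb R^d$. Define $h\in\mathbb R^d$ by $h_0=\theta_0-1$ and $h_k=-\kappa'G_k(\theta)/\kappa$. Then $f_h=b$ on the heavy states. Write
$$A^2=\|b\|_{\rm heavy}^2=2Z_0h_0^2+\kappa^2\sum_k\omega_kh_k^2,\qquad S^2=h_0^2+\sum_k\omega_kh_k^2=O(A^2).$$

**The size of $f_h$ on light states.** The blocks $\mathrm{Hon}(k,1)$ contribute
$$\sum_k\frac{\omega_k}{C-1}\Big(\frac{h_k}{30}\Big)^2\le\frac{A^2}{\gamma^4(C-1)}$$
to the squared norm. The other blocks with label $k$ have total weight $O(\eta)\,\omega_k$, so together they contribute $O(\eta)S^2$.

The blocks and the choice action associated with $(\mathsf g,\pm)$ have total weight $O(\eta)\,\omega_{\mathsf g}$. For either sign,
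$$\sum_{\mathsf g}\omega_{\mathsf g}\Lambda_{\mathsf g,\pm}(h)^2\le\sum_{k\le v}\omega_k(h_k^2+h_0^2)+\omega_{v+1}\|h\|_\infty^2\le2S^2 .$$
Adding the three contributions and using $\gamma\ge1-\eta/2$, we get
$$\|f_h\|_{\rm light}^2\le\Big(\frac1{C-1}+O(\eta)\Big)A^2. \tag{8}$$

**The size of $b$ on light states.** The definition of $A$ gives $E\le A\sqrt{2v}/\kappa'$. The light states have total weight $O(1)$. By (7), Lemma 3 and the choice of $H$,
$$\|b\|_{\rm light}=O\big(qm\sqrt v/\eta^2\big)A=O(\eta)A. \tag{9}$$

**Putting together the pieces.** Let $t=1-1/C$, and compare $Tf_\theta$ with $f_{\theta-th}\in\mathcal F$. Their difference is $b-tf_h$. By (8) and (9),
$$\|f_{\theta-th}-Tf_\theta\|^2\le\Big((1-t)^2+\frac{t^2}{C-1}+O(\eta)\Big)A^2=\Big(\frac1C+O(\eta)\Big)A^2 .$$
We have $A\le\|b\|$ and $\beta^2>1/C$. A small enough constant $\eta=\eta(\beta,C)$ therefore makes the problem $\beta$-incomplete.

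The heavy states also show that $\Sigma\succeq\frac{\kappa^2}{2vZ}I$. Since $Z=O(1)$, we may take $\sigma^2=\Omega(1/d)$.

### C.4 The reduction

Consider the choice state of the gate in $\mathcal G_1$. The optimal value of action $+$ exceeds that of action $-$ by $\gamma w_1/15$. This state is reached at time one with probability $\eta/(2Z)$, under any policy.

A policy that does not choose the action $w_1$ there loses at least $\gamma^2\eta/(30Z)$. This is bounded below by a positive constant, and we take $\varepsilon$ smaller than that constant.

Given $\Gamma$, run an efficient learner on the simulated data of Lemma 2(iii), and read its action at this state. On true data, the action equals $w_1$ with probability at least $2/3$ for every $\chi$, and hence also for a random $\chi$. The simulation error is $O(n^22^{-v})=o(1)$. We thus recover $w_1$ with probability at least $0.6$, which implies NP = RP. ∎

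The simulation error is still $o(1)$ when $n=2^{o(v)}$. A learner running in time $2^{o(d)}$ would therefore solve Unique-3-SAT in time $2^{o(v)}$. By Calabro et al. (2008), this contradicts the randomized exponential time hypothesis.

## D Proof of Theorem 2

### D.1 The class and the MDP

There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time (Spielman, 1996). Encode $x\in\{\pm1\}^v$ with such a code, and append copies of $x_1$ until they form two thirds of the word.

This gives a map $\mathrm{Enc}:\{\pm1\}^v\to\{\pm1\}^M$ with $M=O(v)$. It can be decoded from fewer than $D=\lceil\rho M\rceil$ errors, where $\rho\in(0,1)$ is a universal constant. With $d_{\rm H}$ denoting Hamming distance, define
$$Y_0=\{(u,u')\in\{\pm1\}^{M}\times\{\pm1\}^M:d_{\rm H}(u,u')\ge D\},$$
$$Y=Y_0\cup\{(\mathrm{Enc}\,x,\mathrm{Enc}\,x):x\text{ satisfies }\Gamma\}.$$

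We apply Appendix B with $\eta=1$. The labels are the $2M$ coordinates, each with $\iota_j=1/(2M)$. The permutation $\tau$ swaps the two halves, and the secret is $y^\star=(\mathrm{Enc}\,w,\mathrm{Enc}\,w)$.

The front end has one *entry state* for each label $j$. It has weight $\iota_j$ and leads to $\mathrm{Hon}(\tau j,1)$. Every state has a single action, so there is only one policy $\pi$.

For $y\in Y$, let $f_y$ equal

- $\gamma\psi_1y_j$ at entry state $j$;
- $\psi_\ell y_j$ on the blocks with index $(j,\ell)$;
- $\pm1$ on the exits, and $0$ on the sink.

Let $\mathcal F=\{f_y:y\in Y\}$. This class is described by $(\Gamma,H)$, and $\ln|\mathcal F|=O(v)$.

### D.2 Regression is efficient

Since $y_j^2=1$, any weighted least-squares problem over $\mathcal F$ amounts to maximizing a linear function
$$\sum_{i=1}^M(a_iu_i+a_i'u_i')\quad\text{over }(u,u')\in Y .$$

Over $Y_0$ this is easy. Position $i$ contributes at best $|a_i+a_i'|$ if its two bits agree, and at best $|a_i-a_i'|$ if they differ. Make the bits differ at the $D$ positions where doing so is most favorable, and choose the better option at every other position.

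Now let $\hat u_i=\mathrm{sign}(a_i+a_i')$, with ties broken arbitrarily. Consider a pair $(u,u)$ with $d_{\rm H}(u,\hat u)\ge D$. Each position with $u_i\ne\hat u_i$ contributes $-|a_i+a_i'|\le|a_i-a_i'|$. Replacing all these positions by their best disagreeing pairs gives an element of $Y_0$ that is at least as good.

Hence a pair $(\mathrm{Enc}\,x,\mathrm{Enc}\,x)$ can beat the optimum over $Y_0$ only if $d_{\rm H}(\mathrm{Enc}\,x,\hat u)<D$. In that case, decoding $\hat u$ returns $x$.

The algorithm therefore decodes $\hat u$ and checks whether the result satisfies $\Gamma$. If it does, the algorithm compares that candidate with the optimum over $Y_0$. This solves the regression exactly, for every formula $\Gamma$.

### D.3 Verifying the assumptions

Assumption 2 follows from Lemma 2(ii). The blocks have total weight at most $4\zeta\le6/C\le2$, so $1\le Z\le14$.

The set $Y$ is invariant under $y\mapsto y\circ\tau$. By Lemma 2(i), the function $Tf_y-f_{y\circ\tau}$ vanishes outside the blocks. On the blocks, its absolute value is
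$$e_\ell\,|y_{\tau j}-y_j^\star|\le4q/3 .$$
For $y=y^\star$ it vanishes everywhere, so $f^\star=f_{y^\star}$ and Assumption 1 holds. For general $y$ we obtain
$$\mathcal I_{\mathcal F}\le\frac{4q}3\sqrt{\frac6C}\le\frac4{H\sqrt C}.$$

Every $y\in Y$ other than $y^\star$ belongs to $Y_0$. For such $y$, the entry states alone give
$$\|f_y-Tf_y\|_\mu^2\ge\frac{(2\gamma\psi_1)^2\rho}Z\ge\frac\rho{504}.$$
The problem is therefore $\beta$-incomplete with $\beta=4\sqrt{504/\rho}\,/(H\sqrt C)$.

### D.4 The reduction

In $J(\pi)=\mathbb E_\mu f^\star$, the two exits cancel. What remains is the average coordinate of $y^\star$, multiplied by a factor of at least $\gamma\psi_1/Z\ge1/168$. That average has the sign of $w_1$ and magnitude at least $1/3$. Hence $w_1J(\pi)\ge1/504$, and any estimate within $1/600$ reveals $w_1$.

Run the learner on the simulated data of Lemma 2(iii). Since $H\ge9$ and $C\ge3$,
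$$\zeta^{L-1}=(C-1)^{-\lfloor H/9\rfloor}\le C^{-H/36}=v^{-\omega(1)} .$$
For $n=\mathrm{poly}(v)$, the simulation error is $o(1)$. We recover $w_1$ with probability at least $0.6$, which implies NP = RP. ∎
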